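\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Preconditioning for saddle-point problems with a coercive
  leading block: a short proof of field-of-values equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

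\begin{abstract}
  We give a short proof of a theorem of Henr\'iquez, Lee, and
  Rhebergen: an inf-sup stable saddle-point matrix with a coercive,
  possibly nonsymmetric, leading block is field-of-values equivalent
  to a block triangular preconditioner whose first diagonal block is
  scaled by a sufficiently large factor. Both required bounds follow
  by writing one inner product in two ways and applying Young's
  inequality. The resulting constants, and the threshold on the
  factor, are the best possible under the assumptions of the
  theorem. We recover the original constants, except that one of them
  requires the pressure scaling $\rho$ to be at most one; for
  $\rho > 1$ we give a counterexample to it. Assuming a uniform
  spatial inf-sup condition, we also recover parameter-robustness for
  the time-dependent Stokes equations with suitably weighted Radau IIA
  and discontinuous Galerkin time-stepping of fixed order.
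\end{abstract}

\section{Introduction}
\label{s:introduction}

This paper concerns the field-of-values (FOV) analysis of a block
triangular preconditioner for nonsymmetric saddle-point systems. The
system matrix, the preconditioner, and its block diagonal part are
\begin{equation}
  \label{eq:matrices}
  \cA = \begin{bmatrix} A & B^T \\ -B & 0 \end{bmatrix},
  \qquad
  \cP_U = \begin{bmatrix} \omega P_v & B^T \\ 0 & \rho P_q \end{bmatrix},
  \qquad
  \cP = \begin{bmatrix} \omega P_v & 0 \\ 0 & \rho P_q \end{bmatrix},
\end{equation}
in which $P_v$ and $P_q$ are the Gram matrices of the velocity and
pressure inner products, $A$ is coercive, $B$ is inf-sup stable, and
$\omega, \rho > 0$ are scaling parameters.

FOV bounds control the convergence of GMRES \cite{starke}. Klawonn and
Starke \cite{klawonn} obtained such bounds for block triangular
preconditioners of nonsymmetric saddle-point problems, and Loghin and
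Wathen \cite{loghin} developed a general framework that allows an
inexact leading block. Among later works, Ma et al.\ \cite{ma} remove
scaling parameters by a different choice of norms, He and Olshanskii
\cite{he} treat a stabilized Oseen problem with an exact leading
block, and Chen and Greif \cite{chen} allow the FOV to contain the
origin.

Henr\'iquez, Lee, and Rhebergen \cite[Theorem 1]{hlr} use the
coercivity of $A$ to simplify the analysis of \cite{loghin}. They show
that $\cA$ and $\cP_U$ are FOV-equivalent when $\omega$ and
$\rho\omega$ are large enough, and deduce robust preconditioners of
Cahouet--Chabard type \cite{cahouet} for higher-order time
discretizations of the Stokes equations. FOV equivalence consists of
two lower bounds, which they prove by different arguments. The first
uses a lemma on $A^{-1}$, a lemma on the Schur complement
$BA^{-1}B^T$, a bound on the inverse of the symmetric part of $A$, and,
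following \cite{he}, a block generalized eigenvalue problem. The
second uses a change of variables and Young's inequality.

We prove both bounds by one calculation, which needs none of the four
ingredients of the first argument. The two quotients to be bounded
have the same numerator, $\ip{\cA\vy}{\cP_U\vy}_{\cP^{-1}}$. When this
numerator is written in the variables measured by either denominator,
it takes the same form, so one estimate serves for both. The numerator
itself is not new. It is estimated with Young's inequality in
\cite[Appendix A, Step 3]{hlr}, which is our starting point. It also
corresponds to the standard device of testing with the velocity plus a
multiple of a lifted pressure, see for example \cite[Lemma 2.1]{he},
and to the stabilized form in \cite{bertoluzza}. What we add is the
pair of expressions \eqref{eq:identity} below.

The shorter proof gives a stronger result: the condition on
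$\rho\omega$ disappears, the threshold on $\omega$ is halved, and the
constants are the best that depend only on $\omega$, $\rho$, and the
continuity and stability constants. One detail of
\cite[Theorem 1]{hlr} must be corrected. The formula given there for
the first constant holds for $\rho \le 1$, but can fail for any
$\rho > 1$. This affects neither the FOV equivalence nor the
robustness conclusions of \cite{hlr}.

Section~\ref{s:saddle} contains the theorem, its proof, and the
comparison with \cite{hlr}. Section~\ref{s:stokes} verifies its
assumptions for the Radau IIA Runge--Kutta (RK) and discontinuous
Galerkin (DG) discretizations of the Stokes equations, and
Section~\ref{s:preconditioning} draws the conclusion for their
preconditioners. Optimality is proven in Appendix~\ref{ap:optimal}.

\section{FOV equivalence for nonsymmetric saddle-point problems}
\label{s:saddle}

Let $V$ and $Q$ be nonzero finite-dimensional real inner product
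spaces, and let $a : V \times V \to \mathbb{R}$ and
$b : V \times Q \to \mathbb{R}$ be bilinear. As in \cite{hlr}, suppose
that there are constants $c_a, \alpha, c_b, \beta > 0$ such that, for
all $u, v \in V$ and $q \in Q$,
\begin{equation}
  \label{eq:conditions}
  \begin{aligned}
    a(u,v) &\le c_a \|u\|_V \|v\|_V,
    &\qquad
    a(v,v) &\ge \alpha \|v\|_V^2,
    \\
    b(v,q) &\le c_b \|v\|_V \|q\|_Q,
    &\qquad
    \sup_{0 \ne w \in V} \frac{b(w,q)}{\|w\|_V} &\ge \beta \|q\|_Q.
  \end{aligned}
\end{equation}
Fix bases of $V$ and $Q$, and write coefficient vectors in boldface.
The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and
$|\cdot|$. The blocks in \eqref{eq:matrices} are the Gram matrices
$P_v$, $P_q$ of the bases and the matrices given by
$\ip{A\vu}{\vv} = a(u,v)$ and $\ip{B\vv}{\vq} = b(v,q)$. Put
$\ip{\vx}{\vy}_{\cP^{-1}} := \ip{\cP^{-1}\vx}{\vy}$, with norm
$\|\cdot\|_{\cP^{-1}}$. FOV equivalence of $\cA$ and $\cP_U$, with
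constants $c_\star, \bar{c}_\star > 0$, means that
\begin{equation}
  \label{eq:fov}
  c_\star \le \inf_{\vx \ne \mathbf{0}}
  \frac{\ip{\cA\cP_U^{-1}\vx}{\vx}_{\cP^{-1}}}{\|\vx\|_{\cP^{-1}}^2},
  \qquad
  \bar{c}_\star \le \inf_{\vx \ne \mathbf{0}}
  \frac{\ip{\cP_U\cA^{-1}\vx}{\vx}_{\cP^{-1}}}{\|\vx\|_{\cP^{-1}}^2}.
\end{equation}

A change of bases replaces each matrix $\mathcal{M}$ in
\eqref{eq:matrices} by $T^T \mathcal{M} T$, with a common invertible
block diagonal $T$. Replacing $\vx$ by $T^T\vx$ shows that the infima
in \eqref{eq:fov} do not change. We therefore use orthonormal bases,
so that $P_v = I$, $P_q = I$, and \eqref{eq:conditions} reads
\begin{equation}
  \label{eq:conditionsmatrix}
  \ip{A\vu}{\vv} \le c_a |\vu| |\vv|,
  \qquad
  \ip{A\vv}{\vv} \ge \alpha |\vv|^2,
  \qquad
  |B\vv| \le c_b |\vv|,
  \qquad
  |B^T\vq| \ge \beta |\vq|.
\end{equation}

\begin{theorem}
  \label{thm:main}
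  Assume \eqref{eq:conditions}. Let $\rho > 0$ and
  $\omega > \tfrac14 c_a^2 \alpha^{-1}$, and choose any
  $\delta, \eps \in (0,1)$ with $4\delta\eps\alpha\omega = c_a^2$.
  Then $\cA$ and $\cP_U$ are invertible and FOV-equivalent with
  \begin{equation}
    \label{eq:constants}
    c_\star = \min\Big\{ \frac{(1-\delta)\alpha}{\omega},\
    \frac{(1-\eps)\beta^2}{\rho\omega} \Big\},
    \qquad
    \bar{c}_\star = \min\Big\{ \frac{(1-\delta)\alpha\rho}{c_b^2},\
    1-\eps \Big\}.
  \end{equation}
\end{theorem}
\begin{proof}
  Given $\vy = (\vv,\vq)$, put
  \begin{equation*}
    \vg := B^T\vq, \qquad \vf := A\vv + \vg, \qquad
    \vu := \vv + \omega^{-1}\vg.
  \end{equation*}
  Then $\cA\vy = (\vf, -B\vv)$ and $\cP_U\vy = (\omega\vu, \rho\vq)$,
  so that
  \begin{equation*}
    N := \ip{\cA\vy}{\cP_U\vy}_{\cP^{-1}}
    = \ip{\vf}{\vu} - \ip{\vg}{\vv}
    = \ip{A\vv}{\vu} + \omega^{-1}|\vg|^2
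    = \ip{A\vv}{\vv} + \omega^{-1}\ip{\vf}{\vg}.
  \end{equation*}
  Inserting $\vv = \vu - \omega^{-1}\vg$ and $\vg = \vf - A\vv$,
  respectively, in the last two expressions gives
  \begin{equation}
    \label{eq:identity}
    N = \ip{A\vu}{\vu} + \omega^{-1}\big( |\vg|^2 - \ip{A\vg}{\vu} \big)
      = \ip{A\vv}{\vv} + \omega^{-1}\big( |\vf|^2 - \ip{A\vv}{\vf} \big).
  \end{equation}
  Apply \eqref{eq:conditionsmatrix} and Young's inequality,
  $c_a \xi\eta \le \delta\alpha\omega\, \xi^2 + \eps\eta^2$, to each:
  \begin{subequations}
    \label{eq:bounds}
    \begin{align}
      \label{eq:bound1}
      N &\ge (1-\delta)\alpha |\vu|^2 + (1-\eps)\omega^{-1} |\vg|^2
      \ge c_\star \big( \omega|\vu|^2 + \rho|\vq|^2 \big)
      = c_\star \|\cP_U\vy\|_{\cP^{-1}}^2,
      \\
      \label{eq:bound2}
      N &\ge (1-\delta)\alpha |\vv|^2 + (1-\eps)\omega^{-1} |\vf|^2
      \ge \bar{c}_\star \big( \rho^{-1}|B\vv|^2 + \omega^{-1}|\vf|^2 \big)
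      = \bar{c}_\star \|\cA\vy\|_{\cP^{-1}}^2.
    \end{align}
  \end{subequations}
  The triangular matrix $\cP_U$ is invertible, so by
  \eqref{eq:bound1}, $\cA\vy = \mathbf{0}$ forces $\vy = \mathbf{0}$.
  Taking $\vy = \cP_U^{-1}\vx$ in \eqref{eq:bound1} and
  $\vy = \cA^{-1}\vx$ in \eqref{eq:bound2} gives \eqref{eq:fov}.
\end{proof}

We now compare \eqref{eq:constants} with the constants stated in
\cite[Theorem 1]{hlr}, which are
\begin{equation*}
  c_0 := \frac{2\sqrt{\omega\alpha} - c_a/\sqrt{\rho}}
  {2\sqrt{\omega^3\alpha^{-1}} \max\{1, \alpha^{-2}c_a^3\beta^{-2}\}},
  \qquad
  \bar{c}_0 := \frac{\min\{2\alpha\omega - c_a^2, 1\}}
  {2\max\{2c_a^2 + \omega\rho^{-1}c_b^2, 2\}}.
\end{equation*}
The two inequalities in \eqref{eq:fov} are separate statements, so we
may use a different pair $(\delta,\eps)$ for each.

\begin{corollary}
  \label{cor:hlr}
  Assume \eqref{eq:conditions},
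  $\rho\omega > \tfrac14 c_a^2\alpha^{-1}$, and
  $\omega > \tfrac12 c_a^2\alpha^{-1}$. Then $\cA$ and $\cP_U$ are
  FOV-equivalent. In \eqref{eq:fov} one may take
  $\bar{c}_\star = \bar{c}_0$ and, if $\rho \le 1$, also
  $c_\star = c_0$.
\end{corollary}
\begin{proof}
  Theorem~\ref{thm:main} applies. The choice $\eps = \tfrac12$,
  $\delta = c_a^2/(2\alpha\omega)$ gives
  \begin{equation*}
    \bar{c}_\star
    = \min\Big\{ \frac{2\alpha\omega - c_a^2}{2\omega\rho^{-1}c_b^2},\
    \frac12 \Big\}
    \ge \bar{c}_0.
  \end{equation*}
  If $\rho \le 1$, then since $\alpha \le c_a$, the choice
  $\delta = \eps = \theta := c_a/(2\sqrt{\alpha\omega})$ gives
  \begin{equation*}
    c_\star
    = \frac{1-\theta}{\omega} \min\Big\{ \alpha, \frac{\beta^2}{\rho} \Big\}
    \ge \frac{1-\theta/\sqrt{\rho}}{\omega}
    \min\Big\{ \alpha, \frac{\alpha^3\beta^2}{c_a^3} \Big\}
    = c_0. \qedhere
  \end{equation*}
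\end{proof}

\begin{remark}
  \label{rem:counterexample}
  The restriction $\rho \le 1$ is absent from \cite[Theorem 1]{hlr},
  but it cannot be dropped. Let $A = B = P_v = P_q = 1$ be scalars,
  with $\alpha = c_a = \beta = c_b = 1$. At $\vx = (0,1)$ the first
  quotient in \eqref{eq:fov} equals $1/(\rho\omega)$, whereas
  $c_0 = \omega^{-1}(1 - 1/(2\sqrt{\rho\omega}))$. For $\omega = 1$ and
  $\rho = 4$ these numbers are $1/4$ and $3/4$. More generally, for
  each $\rho > 1$ the quotient is smaller than $c_0$ once $\omega$ is
  large. The discrepancy arises in the last line of the first display
  of \cite[Appendix A, Step 2]{hlr}, where rescaling the numerator
  gives its pressure term the coefficient $\omega$ rather than
  $\rho\omega$. All iteration counts tabulated in \cite{hlr} use
  $\rho \le 1$.
\end{remark}

The next result shows that Theorem~\ref{thm:main} implies every bound
of the form \eqref{eq:fov} that is valid under \eqref{eq:conditions}
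and depends only on $\alpha, c_a, \beta, c_b, \omega, \rho$. In
particular, it yields $c_0$ at all values of these parameters for
which $c_0$ is such a bound, including those with $\rho > 1$.

\begin{theorem}
  \label{thm:optimal}
  Let $0 < \alpha \le c_a$ and $0 < \beta \le c_b$. There is a problem
  with $V = Q = \mathbb{R}^4$ that satisfies \eqref{eq:conditions} and
  has the following properties for every $\rho > 0$. If
  $0 < \omega \le \tfrac14 c_a^2\alpha^{-1}$, then $\cA$ and $\cP_U$
  are not FOV-equivalent. If $\omega > \tfrac14 c_a^2\alpha^{-1}$,
  then each infimum in \eqref{eq:fov} equals the corresponding
  constant in \eqref{eq:constants}, maximized over the admissible
  pairs $(\delta,\eps)$.
\end{theorem}
\begin{proof}
  The example is given in Appendix~\ref{ap:optimal}.
\end{proof}

\begin{remark}
  By \cite{starke}, \eqref{eq:fov} implies that $k$ steps of
  right-preconditioned GMRES in the $\cP^{-1}$ inner product multiply
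  the residual norm by at most $(1 - c_\star\bar{c}_\star)^{k/2}$. For
  $\omega = c_a^2/\alpha$ and
  $\beta^2/\alpha \le \rho \le c_b^2/\alpha$, the choice
  $\delta = \eps = \tfrac12$ gives
  $c_\star\bar{c}_\star = (\alpha\beta)^2/(2c_ac_b)^2$.
\end{remark}

\section{The time-dependent Stokes problem}
\label{s:stokes}

We turn to the discretizations in \cite{hlr} of
$\partial_t u - \nu\Delta u + \nabla p = f$, $\nabla\cdot u = 0$ on a
bounded polygonal or polyhedral domain $\Omega \subset \mathbb{R}^d$,
with $u = 0$ on $\partial\Omega$ and viscosity $\nu > 0$. One lemma
will verify \eqref{eq:conditions} for both time-stepping methods.

Let $V_h \subset [H_0^1(\Omega)]^d$ and
$Q_h \subset H^1(\Omega) \cap L_0^2(\Omega)$ be finite element
spaces. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$
inner product and norm, $\tau := 1/\Delta t$ for the inverse time
step, and $b(v,q) := -(\nabla\cdot v, q)$. The spaces carry the
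Hilbert norms
\begin{equation*}
  \|v\|_v^2 := \tau\|v\|^2 + \nu\|\nabla v\|^2,
  \qquad
  \|q\|_q^2 := \min_{\substack{q = q_1 + q_0 \\ q_1, q_0 \in Q_h}}
  \big( \tau^{-1}\|\nabla q_1\|^2 + \nu^{-1}\|q_0\|^2 \big).
\end{equation*}
Since $b(v,q) = (v,\nabla q_1) - (\nabla\cdot v, q_0)$ and
$\|\nabla\cdot v\| \le \|\nabla v\|$, Cauchy--Schwarz gives
$b(v,q) \le \|v\|_v\|q\|_q$. We assume that
\begin{equation}
  \label{eq:infsup}
  \sup_{0 \ne v \in V_h} \frac{b(v,q)}{\|v\|_v} \ge \beta\|q\|_q
  \qquad \forall q \in Q_h,
\end{equation}
with $\beta > 0$ independent of $h$, $\Delta t$, and $\nu$. This is
also the spatial input of \cite{hlr}, where it is quoted for the
Taylor--Hood element from \cite[Section 5.1]{mardal}.

Give $[V_h]^s$ and $[Q_h]^s$ the squared norms $\sum_i \|V_i\|_v^2$
and $\sum_i \|Q_i\|_q^2$. For $G \in \mathbb{R}^{s \times s}$, with
spectral norm $|G|$, and for $\boldsymbol{u} = (U_i)$,
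$\boldsymbol{v} = (V_i)$, $\boldsymbol{q} = (Q_i)$, define
\begin{equation}
  \label{eq:forms}
  \boldsymbol{a}(\boldsymbol{u},\boldsymbol{v})
  := \tau \sum_{i,j=1}^s G_{ij}(U_j,V_i)
  + \nu \sum_{i=1}^s (\nabla U_i, \nabla V_i),
  \qquad
  \boldsymbol{b}(\boldsymbol{v},\boldsymbol{q})
  := \sum_{i=1}^s b(V_i,Q_i).
\end{equation}

\begin{lemma}[Coercivity, stability, and continuity]
  \label{lem:stokes}
  Assume \eqref{eq:infsup}, and that the smallest eigenvalue $\sigma$
  of $\tfrac12(G + G^T)$ is positive. Then the forms \eqref{eq:forms}
  satisfy \eqref{eq:conditions} with $\alpha = \min\{1,\sigma\}$,
  $c_a = \max\{1,|G|\}$, $c_b = 1$, and $\beta$ from
  \eqref{eq:infsup}.
\end{lemma}
\begin{proof}
  Take orthonormal bases of $(V_h,\|\cdot\|_v)$ and
  $(Q_h,\|\cdot\|_q)$. By the spectral theorem the first basis,
  $\{\phi_m\}$, can be chosen $L^2$-orthogonal as well. With the
  unknowns grouped by $m$, the matrix of $\boldsymbol{a}$ is block
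  diagonal with blocks $\lambda_m G + (1-\lambda_m)I$, where
  $\lambda_m = \tau\|\phi_m\|^2 \in [0,1]$. This gives $\alpha$ and
  $c_a$. With the unknowns grouped by $i$, the matrix of
  $\boldsymbol{b}$ is block diagonal with $s$ copies of the matrix of
  $b$. This gives $\beta$ and $c_b$.
\end{proof}

\subsection{Stage-weighted Radau IIA time-stepping}
\label{ss:radau}

Let $\mathbb{A}$ be the matrix of the $s$-stage Radau IIA method. As
in \cite{hlr}, let $W = \diag(w_1,\dots,w_s)$ be a fixed matrix of
positive weights such that
\begin{equation}
  \label{eq:weights}
  W\mathbb{A}^{-1} + (W\mathbb{A}^{-1})^T
  \quad \text{is positive definite.}
\end{equation}
The two bilinear forms of the stage-weighted method are
\begin{equation*}
  \sum_{i=1}^s w_i \Big[ \tau \sum_{j=1}^s (\mathbb{A}^{-1})_{ij}(U_j,V_i)
  + \nu(\nabla U_i,\nabla V_i) \Big],
  \qquad
  \sum_{i=1}^s w_i\, b(V_i,Q_i),
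\end{equation*}
and its squared norms are $\sum_i w_i\|V_i\|_v^2$ and
$\sum_i w_i\|Q_i\|_q^2$. Absorbing $w_i^{1/2}$ into $U_i$, $V_i$, and
$Q_i$ gives the setting of \eqref{eq:forms} with
$G = W^{1/2}\mathbb{A}^{-1}W^{-1/2}$. The matrix $G + G^T$ is
congruent to the one in \eqref{eq:weights}, so $\sigma > 0$.

\begin{remark}
  The weights chosen in \cite[Section 5]{hlr} are found there to
  satisfy \eqref{eq:weights} for $2 \le s \le 7$, but not for
  $8 \le s \le 10$. Weights that work for every $s$ are known from the
  stability theory of RK methods, see \cite{dekker} and
  \cite[Section IV.14]{hairer}: take $w_i = b_i/c_i$, where $b_i > 0$
  and $0 < c_1 < \dots < c_s = 1$ are the Radau weights and nodes. To
  see this, let $\pi$ be the polynomial of degree at most $s$ with
  $\pi(0) = 0$ and $\pi(c_i) = z_i$. Radau IIA is a collocation
  method, so $(\mathbb{A}^{-1}\vz)_i = \pi'(c_i)$. Its quadrature rule
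  is exact in degree $2s-2$, and hence
  \begin{equation*}
    2\ip{W\mathbb{A}^{-1}\vz}{\vz}
    = \int_0^1 \frac{2\pi\pi'}{t}\,dt
    = \pi(1)^2 + \int_0^1 \frac{\pi^2}{t^2}\,dt
    = z_s^2 + \sum_{i=1}^s \frac{b_i}{c_i^2} z_i^2
    \ge \ip{W\vz}{\vz}.
  \end{equation*}
\end{remark}

\subsection{Weighted discontinuous Galerkin time-stepping}
\label{ss:dg}

On $I_n = [t_n, t_n + \Delta t]$, the weighted DG method uses
polynomials in time of degree at most $s-1$, with values in $V_h$ and
$Q_h$. With $\kappa_n(t) := e^{-\tau(t-t_n)}$, its bilinear forms are
\begin{equation*}
  \int_{I_n} \big[ (\partial_t u, v) + \nu(\nabla u,\nabla v) \big] \kappa_n\,dt
  + (u(t_n), v(t_n)),
  \qquad
  \int_{I_n} b(v,q)\,\kappa_n\,dt,
\end{equation*}
and its squared norms are $\int_{I_n} \|v\|_v^2\kappa_n\,dt$ and
$\int_{I_n} \|q\|_q^2\kappa_n\,dt$. Let $\psi_1,\dots,\psi_s$ be
polynomials of degree at most $s-1$ that are orthonormal on $(0,1)$
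for the weight $e^{-t}$. Expanding
$v(t) = \tau^{1/2}\sum_i V_i\,\psi_i(\tau(t-t_n))$, and likewise $u$
and $q$, gives the setting of \eqref{eq:forms} with
\begin{equation*}
  G_{ij} = \int_0^1 \psi_j'\psi_i\, e^{-t}\,dt + \psi_j(0)\psi_i(0).
\end{equation*}
For $\pi = \sum_i z_i\psi_i$, integration by parts (the same step as
in \cite[Lemma 4]{hlr}) yields
$2\ip{G\vz}{\vz} = |\vz|^2 + \pi(0)^2 + e^{-1}\pi(1)^2$. Thus
$\sigma \ge \tfrac12$.

\section{Parameter-robust preconditioning}
\label{s:preconditioning}

For either method, form the matrices \eqref{eq:matrices} from its
bilinear forms and norms. Then $\cP_U$ is the preconditioner denoted
by $\cP_U^{rk}$ or $\cP_U^{st}$ in \cite[Section 4]{hlr}.

\begin{corollary}
  Assume \eqref{eq:infsup} and fix $s \ge 1$. Consider the method of
  Section~\ref{ss:radau}, with fixed weights satisfying
  \eqref{eq:weights}, or the method of Section~\ref{ss:dg}. Let
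  $\alpha$ and $c_a$ be as in Lemma~\ref{lem:stokes}, and fix
  $\rho > 0$ and $\omega > \tfrac14 c_a^2\alpha^{-1}$. Then $\cA$ and
  $\cP_U$ are FOV-equivalent with constants that do not depend on $h$,
  $\Delta t$, or $\nu$.
\end{corollary}
\begin{proof}
  In both cases $G$ does not depend on these parameters and
  $\sigma > 0$. Apply Lemma~\ref{lem:stokes} and
  Theorem~\ref{thm:main}.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:optimal}}
\label{ap:optimal}

We keep the notation of the proof of Theorem~\ref{thm:main}. With
$\gamma := (c_a^2 - \alpha^2)^{1/2}$, let
\begin{equation*}
  R := \begin{bmatrix} \alpha & -\gamma \\ \gamma & \alpha \end{bmatrix},
  \qquad
  A := \diag(R,R),
  \qquad
  B := \diag(\beta,\beta,c_b,c_b),
  \qquad
  P_v = P_q := I.
\end{equation*}
Then $\ip{A\vz}{\vz} = \alpha|\vz|^2$ and
$|A\vz| = |A^T\vz| = c_a|\vz|$ for all $\vz$, and
\eqref{eq:conditionsmatrix} holds. Since $B$ is invertible, we can
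prescribe either $(\vu,\vg)$ or $(\vv,\vf)$ freely, and this
determines $\vy$. For $\eps > 0$ and the standard basis vectors
$\ve_i$, consider the two choices
\begin{equation*}
  \text{(i)}\quad \vu = \ve_1,\ \ \vg = \frac{A^T\ve_1}{2\eps},
  \qquad\qquad
  \text{(ii)}\quad \vv = \ve_3,\ \ \vf = \frac{A\ve_3}{2\eps}.
\end{equation*}
In both cases $\vy \ne \mathbf{0}$, and \eqref{eq:identity}, which
holds for every $\omega > 0$, gives
\begin{equation}
  \label{eq:extremal}
  N = \Big( \alpha - \frac{c_a^2}{4\eps\omega} \Big)
  + \frac{1-\eps}{\omega} \Big( \frac{c_a}{2\eps} \Big)^2.
\end{equation}

\noindent\textbf{Step 1.} Suppose that
$\omega \le \tfrac14 c_a^2\alpha^{-1}$. Taking $\eps = 1$ gives
$N \le 0$, so the first infimum in \eqref{eq:fov} is not positive.

\medskip
\noindent\textbf{Step 2.} Suppose that
$\theta^2 := c_a^2/(4\alpha\omega) < 1$. The admissible pairs are
$\eps \in (\theta^2,1)$, $\delta = \theta^2/\eps$. By
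\eqref{eq:extremal}, the first inequality of \eqref{eq:bound1} is an
equality in case (i), and the first inequality of \eqref{eq:bound2} is
an equality in case (ii).

In each minimum in \eqref{eq:constants}, the first entry increases
from zero and the second decreases to zero as $\eps$ runs from
$\theta^2$ to $1$. For each minimum there is therefore an $\eps$ at
which its two entries agree. Moreover, $|\vg| = \beta|\vq|$ in case
(i) and $|B\vv| = c_b|\vv|$ in case (ii). At the respective values of
$\eps$, the second inequalities of \eqref{eq:bound1} and
\eqref{eq:bound2} are thus equalities as well. Each infimum in
\eqref{eq:fov} is then at most the corresponding constant for this
$\eps$. By Theorem~\ref{thm:main} it is at least that constant for
every admissible $\eps$, which proves the claim. \qed

\end{document}
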